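# Exactly Safe and Monotone Offline Reinforcement Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether offline reinforcement learning can be guaranteed to do no harm. Existing methods return a policy that is as good as the behavior policy up to an error term or a failure probability, so their expected return may still fall below the baseline. For finite-horizon tabular MDPs with a known behavior policy, we give an efficient algorithm whose expected return starts at the baseline and never decreases as episodes are added. This holds exactly, in every MDP and at every sample size. For $\varepsilon\le1$, the same algorithm is $\varepsilon$-optimal after $\tilde O(H^3SC^\star/\varepsilon^2)$ episodes, which is the minimax rate for unconstrained learners. We also show that exact safety is impossible when the behavior policy is unknown, and that it rules out efficient online exploration.

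## 1 Introduction

We study *safe policy improvement* in episodic Markov decision processes (MDPs). A learner receives episodes logged by a behavior policy $\mu$ and must propose a replacement. Two requirements are natural. The replacement should on average be no worse than $\mu$, and more data should on average give a policy that is no worse than before. The second is the reinforcement learning form of the monotonicity question of Devroye et al. (1996) and Viering et al. (2019).

Standard methods do not guarantee either requirement exactly. A learner that leaves $\mu$ only after a statistical test will sometimes be misled, and it then loses in expectation in MDPs where the alternative is slightly worse. Errors can be made to cancel exactly when bounded, unbiased estimates of policy values are available. However, model-based estimates are biased, and importance-weighted returns have a range exponential in the horizon. To our knowledge, it was open whether either requirement is compatible with any polynomial sample complexity.

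We construct the missing estimates by replaying logged transitions on a schedule that reveals, *before* a simulated episode starts, whether it can be completed. Section 4 uses them in an algorithm that we call Ratchet. It keeps a small reserve invested in $\mu$ and spends it on tiny stakes in new policies. Each stake then grows or shrinks through bets that can only increase the expected return.

We show that Ratchet is exactly monotone (Theorem 1) and attains the minimax rate under single-policy concentrability (Theorem 2). Proposition 3 shows that it must be given $\mu$, and that online interaction would not remove the need for coverage.

## 2 Related Work

We discuss three lines of work and indicate what we borrow from each.

**Safe and pessimistic offline learning.** Thomas et al. (2015), Ghavamzadeh et al. (2016), Laroche et al. (2019) and Cheng et al. (2022) guarantee improvement over a baseline with high probability or up to statistical error. Like Laroche et al., we fall back on the baseline where data is scarce. Rashidinejad et al. (2021), Xie et al. (2021) and Li et al. (2024) established the minimax rate under single-policy concentrability. Our planning step optimizes over occupancy measures with bounded density ratios, as in Zhan et al. (2022). None of these works gives an exact guarantee in expectation.

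**Monotone learning.** Mhammedi (2021) obtained approximate monotonicity for bounded losses. Pestov (2022) and Bousquet et al. (2022) obtained exact monotonicity for classification. From the latter we take geometrically growing epochs and the pairing of a candidate with an opposite. These methods evaluate a candidate directly on the sample, which off-policy data does not allow. Our weight update is a linear rule of the kind called absolutely expedient (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). Its analysis resembles that of Prod with a lopsided prior (Cesa-Bianchi et al., 2007; Even-Dar et al., 2008).

**Simulation from logged data.** Fonteneau et al. (2010) stitch logged transitions into artificial trajectories, and Mandel et al. (2016) do so with one queue per state–action pair. Stopping when a queue runs dry biases the completed trajectories. Rejection sampling of whole episodes avoids this bias but can accept an exponentially small fraction of them. Our queue schedule is exactly unbiased and loses no factor of the horizon.

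## 3 Problem Setting

**Notation.** We write $[H]=\{1,\dots,H\}$ and $x_+=\max\{x,0\}$. Logarithms are natural, and $\tilde O$ hides logarithmic factors.

### 3.1 Episodic MDPs with Logged Data

The MDP has $S$ states, $A$ actions and horizon $H$. A *cell* is a triple $z=(h,s,a)$, and $Z=SAH$ is the number of cells. Playing $z$ produces a reward $r\in[0,1]$ and a next state $s'$ from an unknown joint law. The initial distribution is also unknown.

A policy may randomize and may depend on the earlier states and actions of the episode. We write $J(\pi)$ for its expected return and $d^\pi(z)$ for the probability that it visits $z$. The learner knows a Markov policy $\mu$ and observes independent episodes generated by it. After $N$ episodes it outputs a policy $\pi_N$.

### 3.2 Performance Metrics

A learner is *safe* if $\mathbb E J(\pi_N)\ge J(\mu)$ for every MDP and every $N$. It is *monotone* if $\pi_0=\mu$ and $\mathbb EJ(\pi_{N+1})\ge\mathbb EJ(\pi_N)$ for every MDP and every $N$. Monotone learners are safe.

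The learner that always outputs $\mu$ is monotone, so we also measure the suboptimality $J(\pi)-J(\pi_N)$ against deterministic Markov policies $\pi$. The coverage of $\pi$ is $C^\pi=\max_z d^\pi(z)/d^\mu(z)\ge1$, with $0/0=0$. We fix a deterministic optimal Markov policy $\pi^\star$ and write $C^\star=C^{\pi^\star}$.

### 3.3 Combining Policies

We use the sequence form of a policy (von Stengel, 1996). For $\sigma=(s_1,a_1,\dots,s_h,a_h)$, let $q^\pi(\sigma)$ be the probability that $\pi$ plays $a_1,\dots,a_h$ when shown $s_1,\dots,s_h$. Then
$$q(\emptyset)=1,\qquad q\ge0,\qquad \sum_a q(\sigma,s,a)=q(\sigma).$$
Conversely, any such $q$ defines a policy through the ratios $q(\sigma,s,a)/q(\sigma)$. In every MDP, $J$ is linear in $q$. Hence an affine combination of policies is a policy whenever its sequence form is nonnegative, and its value is the same combination of values.

## 4 Method

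A *plan* $\nu$ consists of numbers $\nu_h(a\mid s)\ge0$ with $\sum_a\nu_h(a\mid s)\le1$. At step $h$ in state $s$ it plays $a$ with probability $\nu_h(a\mid s)$. With the remaining probability it *hands over* to $\mu$, which acts from step $h$ to the end. Let $f(\nu)$ be the probability of a handover, and $o^\nu(z)$ the probability of playing $z$ before any handover. The *support* of $\nu$ is the set of cells with $\nu_h(a\mid s)>0$.

Fix $\delta\in(0,1)$. The algorithm works in epochs $k=1,2,\dots$ with parameters
$$n=H2^k,\qquad L=3\log(4Zn/\delta),\qquad \kappa=(n+1)^{-H},\qquad \beta(\Gamma)=256L\sqrt{H^3\Gamma/n}.$$
We add the subscript $k$ when needed. Note that $L\ge6$. Epoch $k$ reads $6n$ new episodes. It uses $n$ of them as a *planning sample*, $3n$ as *starters*, and forms $2H-1$ *batches* of $2^k$ episodes from the rest.

### 4.1 Choosing a Challenger

Let $n(z)$ be the number of visits to $z$ in the planning sample, and let $\hat\rho,\hat r,\hat P$ be the empirical initial distribution, mean rewards and transitions. Define
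$$\mathcal K=\{z=(h,s,a):\ n(z)\ge256HL,\ \mu_h(a\mid s)\ge1/n\},\qquad m_0=256SH^3L.$$
For each integer $m\in[m_0,n]$, let $\mathrm{val}(m)$ be the maximum of $\sum_z\hat r(z)x(z)$ over $x\ge0$ supported on $\mathcal K$, subject to
$$\sum_a x(h,s,a)\le y_h(s),\qquad \sum_{a:(h,s,a)\in\mathcal K}\frac{x(h,s,a)}{n(h,s,a)}\le\frac1m,\qquad \sum_{s,a}x(H,s,a)\ge1-\frac1H. \tag{1}$$
The first two constraints apply to all $(h,s)$, with $y_1=\hat\rho$ and $y_{h+1}(s')=\sum_{s,a}x(h,s,a)\hat P_h(s'\mid s,a)$.

If none of these linear programs is feasible, the epoch has no challenger. Otherwise put $\Gamma(m)=12Sn/m$, choose a feasible $m$ maximizing $\mathrm{val}(m)-2\beta(\Gamma(m))$, and take an optimal vertex $x$. The *challenger* $\nu$ is the plan $x(h,s,a)/y_h(s)$, rounded down to multiples of $1/(AHn)$. Its *coverage level* $\Gamma=\Gamma(m)$ always satisfies
$$12\le\Gamma\le 12Sn/m_0\le n/(128H^3). \tag{2}$$

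**Proposition 1.** *There is an event $\mathcal E_k$, determined by the planning sample, with $\mathbb P(\mathcal E_k^c)\le8nZe^{-L}$, on which the following hold.*

*(a) If there is a challenger, then $f(\nu)\le5/H$, and every cell in its support has $o^\nu(z)\le\Gamma d^\mu(z)$ and $d^\mu(z)\ge64HL/n$.*

*(b) For every deterministic Markov $\pi$ with $n\ge32C^\pi m_0$, there is a challenger and*
$$J(\nu)\ge J(\pi)+\beta(\Gamma)-3\beta(384SC^\pi).$$

The proof is in Appendix A.

The definition of $\mathcal K$ gives $\nu_h(a\mid s)\le n\mu_h(a\mid s)$. Summing over the possible handover steps yields $q^\nu\le\sum_{t=0}^Hn^tq^\mu\le q^\mu/\kappa$. Therefore the *mirror* $\bar\nu=(1+\kappa)\mu-\kappa\nu$ is a policy, and
$$\mu=\frac{1}{1+\kappa}\,\bar\nu+\frac{\kappa}{1+\kappa}\,\nu. \tag{3}$$
This identity creates a small stake in $\nu$ without changing the policy being played.

### 4.2 Exact Replay

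Mark each step of each batch episode independently with probability $1/(2H)$. An episode is *eligible* at step $h$ if its earlier steps are unmarked. Its *record* at step $h$ is $(r_h,s_{h+1},g_h)$, where
$$g_h=2H\cdot\mathbf 1\{\text{step }h\text{ is marked}\}\sum_{t>h}r_t .$$

Replay proceeds in *stages* $i=1,\dots,H$. In stage $i$, the *queue* of $z=(h,s,a)$ holds the step-$h$ records of those episodes of batch $i+H-h$ that are eligible at step $h$ and visit $z$, in the order they were logged. Thus different steps use different batches, and every batch advances by one step between stages.

To replay a plan, take a fresh starter, begin at its initial state, and let $g$ be its total reward. Whenever the plan plays a cell, read the next record from that cell's queue. Collect its reward, move to its next state, and replace $g$ by its third entry. At a handover, collect $g$ and stop. The total collected is the *score* of the plan.

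The score of $\mu$ is the total reward of a fresh starter. The score of a mirror $(1+\kappa)\mu-\kappa\nu'$ is the same combination of fresh scores of $\mu$ and $\nu'$.

A *contest* is held between the challenger $\nu$ and an opponent $\omega$, which is $\mu$, a plan or a mirror. It involves at most two plans. Each stage has $2^k$ *slots*, and a slot is *active* if every cell in the supports of these plans has at least two unread records. In the $t$-th active slot, let $D_t$ be a fresh score of $\nu$ minus a fresh score of $\omega$, and update the challenger's share by
$$w_t=w_{t-1}+\eta_t\,w_{t-1}(1-w_{t-1})\,D_t,\qquad \eta_t=\frac1{8\sqrt{H(t+H^3)}}. \tag{4}$$

**Proposition 2.** *Condition on the earlier epochs and the planning sample. For each contest there is a filtration under which the activity of a slot is known before the slot begins. Given the past, each replay of a plan $\nu'$ in an active slot reads the queue of $z$ with probability $o^{\nu'}(z)$, and its score $Y\in[0,2H^2]$ satisfies*
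$$\mathbb E[Y\mid\text{past}]=J(\nu'),\qquad \mathbb E[Y^2\mid\text{past}]\le2H^2+4H^3f(\nu').$$

The proof is in Appendix B. It requires no coverage and no good event.

Since $\kappa\le1/(2H)$, the scores of $\mu$ and of mirrors are at most $2H$ in absolute value. Hence $|D_t|\le4H^2$ and $|\eta_tD_t|\le1/2$, so $w_t$ stays in $(0,1)$.

### 4.3 Algorithm

Ratchet maintains a *pool* of policies with positive masses, together with a *reserve* invested in $\mu$. The masses and the reserve sum to one. The output $\pi_N$ is the corresponding mixture at the end of the last completed epoch.

> **Algorithm 1: Ratchet**
>
> Start with reserve $\delta$ and a pool containing $\mu$ with mass $1-\delta$. In epoch $k=1,2,\dots$:
>
> 1. Withdraw $\epsilon_k=\delta2^{-k}$ from the reserve and compute the challenger $\nu$. If there is none, add $\epsilon_k$ to the mass of $\mu$ and end the epoch.
> 2. Add $\bar\nu$ to the pool with mass $\epsilon_k/(1+\kappa)$. Divide the remaining $\epsilon_k\kappa/(1+\kappa)$ into equal stakes $u$, one per pool member.
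> 3. For each pool member $\omega$, of mass $v$, run a contest from $w_0=u/(u+v)$ with all records and starters unread. If the final share is $w$, set the mass of $\omega$ to $(1-w)(u+v)$ and credit $w(u+v)$ to $\nu$.
> 4. Add $\nu$ to the pool with its total credit.

**Remark 1 (Computational complexity).** An epoch solves at most $n$ linear programs with at most $Z$ variables, and runs at most $2k\le n$ contests of $n$ slots each. The output is an affine combination of $\mu$ and at most $k$ plans. Its action probabilities can be computed from Section 3.3 with polynomially many arithmetic operations.

## 5 Analysis of Ratchet

### 5.1 Performance relative to $\mu$

**Theorem 1.** *Ratchet is monotone, and hence safe. Moreover, in every MDP,*
$$\mathbb E\sum_{N\ge0}\big(J(\pi_N)-J(\pi_{N+1})\big)_+\le\delta .$$

*Proof.* Condition on the earlier epochs and the current planning sample. By (3), steps 1 and 2 leave the mixture unchanged when the stakes are counted as mass on $\nu$. Consider a contest with $\Delta=J(\nu)-J(\omega)$ and $T$ active slots. It changes the value of the mixture by $X=(u+v)(w_T-w_0)\Delta$. By Proposition 2 and (4),
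$$\mathbb EX=(u+v)\,\Delta^2\;\mathbb E\sum_{t\le T}\eta_tw_{t-1}(1-w_{t-1})\ge0 .$$
Summing over contests proves monotonicity. This uses only linearity of expectation, so the contests may share data.

If $\Delta\ge0$, then $(-X)_+\le uH$. If $\Delta<0$, then $\mathbb Ew_T\le w_0$, so $\mathbb E(-X)_+\le H(u+v)\mathbb Ew_T\le uH$. The expected decrease in epoch $k$ is therefore at most $H\kappa\epsilon_k\le\epsilon_k$, and $\sum_k\epsilon_k=\delta$. ∎

**Remark 2 (Realized performance).** Ratchet does not achieve safety by averaging large losses against large gains. By Markov's inequality, with probability at least $1-\sqrt\delta$ the realized value $J(\pi_N)$ never falls more than $\sqrt\delta$ below its running maximum.

### 5.2 Performance relative to covered policies

A stake starts at size roughly $\kappa$, so it needs about $H\log n$ nats of evidence to take over. A challenger with coverage level $\Gamma$ receives about $n/\Gamma$ replays, each of variance $O(H^2)$. It therefore wins once its advantage exceeds about $\sqrt{H^3\Gamma/n}$. Proposition 1 allows $\Gamma$ to be of order $SC^\pi$, which gives the following bound. The proof is in Appendix C.

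**Theorem 2.** *Let $\ell_N=\log(4SAHN/\delta)$. There is a universal constant $c$ such that the following hold in every MDP.*

*(a) With probability at least $1-\delta$, for all $N$ and all deterministic Markov $\pi$ with $N\ge cH^3SC^\pi\ell_N$,*
$$J(\pi)-J(\pi_N)\le c\,\ell_N\sqrt{H^3SC^\pi/N}.$$

*(b) For all $N\ge cH^3SC^\star\ell_N$,*
$$J(\pi^\star)-\mathbb EJ(\pi_N)\le c\,\ell_N\sqrt{H^3SC^\star/N}.$$

**Remark 3 (Comparison with unconstrained learners).** For $\varepsilon\in(0,1]$, Ratchet is $\varepsilon$-optimal after $\tilde O(H^3SC^\star/\varepsilon^2)$ episodes. For $C^\star\ge2$ and small $\varepsilon$, Xie et al. (2021) show that every learner needs $\Omega(H^3S\min\{C^\star,A\}/\varepsilon^2)$ episodes, even if it knows $\mu$ and has no safety constraint. Thus exact monotonicity costs only logarithmic factors in the worst-case dependence on $H$, $S$, $C^\star$ and $\varepsilon$.

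### 5.3 Limits of exact safety

Call an MDP *flat* if every reward is an independent fair coin flip. Call a learner *online* if it collects episode $N+1$ by running $\pi_N$.

**Proposition 3.**

*(a) Any learner, offline or online, that is safe at sample size $N$ satisfies $\mathbb E\,d^{\pi_N}=d^\mu$ in every flat MDP.*

*(b) A learner that sees only the logged episodes cannot be safe for all $\mu$ at any sample size, even if $H=1$ and $S=A=2$.*

*(c) For uniform $\mu$, there is a two-state MDP in which every safe online learner has*
$$J(\pi^\star)-\mathbb EJ(\pi_N)\ge\tfrac12\big(1-(N+1)A^{-H}\big).$$

The proof is in Appendix D. Part (a) explains the mirrors: in a flat MDP, any chance of moving toward a challenger must be offset by a move away from it.

## 6 Conclusion

We showed that tabular offline reinforcement learning admits an exactly monotone learning curve that starts at the behavior policy and converges at the minimax rate. The main tool is a replay schedule that yields bounded, exactly unbiased value estimates.

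Our rate is established for $\varepsilon\le1$, whereas Li et al. (2024) cover all $\varepsilon\le H$ without a safety guarantee. Our output policies are history dependent, and our constants are large. It remains open whether exact safety is achievable with Markov outputs at the same rate, or with function approximation.

## A Challenger Construction

We use the following Chernoff bounds. Let $X$ be a sum of adapted indicators whose conditional means sum to $p$. Then each of the inequalities
$$X\le2p+L,\qquad p\le2X+2L \tag{5}$$
fails with probability at most $e^{-L}$.

The *empirical model* starts from $\hat\rho$ and answers $z$ with a uniformly chosen outcome logged at $z$. At unvisited cells it gives a fixed arbitrary answer. Hats denote expectations in this model.

**Lemma 1.** *Fix a plan $\nu$, integers $m\le n$ and $0\le t\le H$, and bounded functions $\varphi_0,\dots,\varphi_t$. Let*
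$$\Phi=\varphi_0(s_1)+\sum_{h\le t\text{ before handover}}\varphi_h(s_h,a_h,r_h,s_{h+1}).$$
*Let $\mathcal C_t$ be the event that $m\,\hat o^\nu(z)\le n(z)$ for all cells with step at most $t$. Then*
$$\mathbb E\big[\mathbf 1_{\mathcal C_t}e^{m\hat\Phi}\big]\le\big(\mathbb E^\nu e^{\Phi}\big)^m,$$
*where $\mathbb E^\nu$ refers to running $\nu$ in the true MDP.*

*Proof.* Put $V_{t+1}=0$ and define
$$Q_h(s,a)=\log\mathbb E\big[e^{\varphi_h+V_{h+1}(s')}\mid h,s,a\big],\qquad V_h(s)=\log\Big(1+\sum_a\nu_h(a\mid s)\big(e^{Q_h(s,a)}-1\big)\Big).$$
Then $\mathbb E^\nu e^\Phi=\mathbb Ee^{\varphi_0(s_1)+V_1(s_1)}$. Jensen's inequality gives $V_h(s)\ge\sum_a\nu_h(a\mid s)Q_h(s,a)$.

Let $\hat y_h(s)$ be the empirical probability of reaching $(h,s)$ with no earlier handover. Let $U_h$ be the contribution of $\varphi_0,\dots,\varphi_h$ to $\hat\Phi$, plus $\sum_s\hat y_{h+1}(s)V_{h+1}(s)$. Thus $U_t=\hat\Phi$.

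We use $\mathbb Ee^{\alpha W}\le(\mathbb Ee^W)^\alpha$ for $\alpha\in[0,1]$. Since $U_0$ averages $n$ independent copies of $\varphi_0+V_1$, the choice $\alpha=m/n$ gives $\mathbb Ee^{mU_0}\le(\mathbb E^\nu e^\Phi)^m$.

Now condition on all planning episodes up to $(s_h,a_h)$. This determines $U_{h-1}$, $\mathcal C_h$, and the step-$h$ counts and empirical occupancies, while the step-$h$ outcomes remain independent. On $\mathcal C_h$, each outcome at $z$ contributes $\varphi_h+V_{h+1}$ to $mU_h$ with weight $m\hat o^\nu(z)/n(z)\le1$. The conditional expectation of $e^{m(U_h-U_{h-1})}$ is therefore at most
$$\exp\Big(m\sum_{s,a}\hat o^\nu(h,s,a)Q_h(s,a)-m\sum_s\hat y_h(s)V_h(s)\Big)\le1 .$$
Since $\mathcal C_h\subseteq\mathcal C_{h-1}$, induction on $h$ completes the proof. ∎

By Markov's inequality, outside an event of probability $e^{-\ell}$, the event $\mathcal C_t$ implies $\hat\Phi\le\log\mathbb E^\nu e^\Phi+\ell/m$. For an indicator $I$ of the above form, taking $\Phi=\pm I$ gives, respectively,
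$$\hat I\le2\,\mathbb E^\nu I+\ell/m,\qquad \mathbb E^\nu I\le2\hat I+2\ell/m. \tag{6}$$
This covers playing a given cell, reaching $(h,s)$ with no earlier handover (take $t=h-1$), and handing over (take $\varphi_0=1$ and $\varphi_H=-1$).

Let $R\in[0,H]$ be the reward collected before handover. Taking $\Phi=\pm\lambda R$ and using Hoeffding's lemma gives each of
$$\pm(\hat R-\mathbb E^\nu R)\le H\sqrt{\ell/(2m)}. \tag{7}$$

### A.1 Proof of Proposition 1

Write $e(m)=\sqrt{H^3SL/m}$. Then $5e(m)\le\beta(\Gamma(m))$, and $e(m)\le1/16$ for $m\ge m_0$. The event $\mathcal E_k$ is the intersection of the events invoked below.

*Counts.* Apply (5) to every count $n(z)$. For $z\in\mathcal K$ this gives $nd^\mu(z)\ge n(z)/4\ge64HL$. Let $\mathcal K^\star=\{z:nd^\mu(z)\ge1024HL\}$. For $z\in\mathcal K^\star$ it gives $n(z)\ge nd^\mu(z)/4$. Since $\mu_h(a\mid s)\ge d^\mu(z)$, it follows that $\mathcal K^\star\subseteq\mathcal K$.

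*Part (a).* A vertex of (1) has at most $2SH+1\le3SH$ nonzero entries. The challenger therefore lies in a fixed class of at most $(ZAHn+1)^{3SH}\le e^{2SHL}$ plans. For every plan in this class and every $m\le n$, take $\ell=3SHL$ and apply the upper bound on $\hat R$ in (7), together with the second bound in (6) for all cells and for the handover.

Before rounding, the empirical occupancy of the challenger is $x$. Rounding only decreases it, so $\mathcal C_H$ holds. Rounding also adds at most $1/n$ to the handover probability. Hence $\hat f(\nu)\le2/H$ and $\hat R\ge\mathrm{val}(m)-H/n$. On the support of $\nu$,
$$o^\nu(z)\le\frac{2n(z)+6SHL}{m}\le\frac{3S\,n(z)}m\le\Gamma d^\mu(z).$$
Also $f(\nu)\le4/H+6SHL/m_0\le5/H$, which proves (a). Since rewards are nonnegative, we further have
$$J(\nu)\ge\mathbb E^\nu R\ge\mathrm{val}(m)-3e(m)\ge\mathrm{val}(m)-\beta(\Gamma). \tag{8}$$

*Part (b).* For each integer $M\in[m_0,n]$, fix a best policy $\pi^M$ among deterministic Markov policies with coverage at most $n/(16M)$, if one exists. Let $\nu^M$ follow $\pi^M$ on $\mathcal K^\star$ and hand over elsewhere. This plan does not depend on the data, and
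$$f(\nu^M)\le SH\cdot\frac n{16M}\cdot\frac{1024HL}{n}=\frac{64\,e(M)^2}H .$$
With $m=M$ and $\ell=L$, apply the lower bound on $\hat R$ in (7), together with the first bound in (6) for reaching each $(h,s)$ and for the handover.

Suppose that $\mathcal C_{h-1}$ holds for $\nu^M$. Each step-$h$ cell $z$ in its support then satisfies
$$M\hat o^{\nu^M}(z)\le2Mo^{\nu^M}(z)+L\le nd^\mu(z)/8+L\le n(z).$$
By induction, $\mathcal C_H$ holds. Moreover, $\hat f(\nu^M)\le2f(\nu^M)+L/M\le1/H$. So $\hat o^{\nu^M}$ is feasible for (1), and
$$\mathrm{val}(M)\ge J(\pi^M)-Hf(\nu^M)-e(M)\ge J(\pi^M)-5e(M).$$

Given $\pi$ as in (b), take $M=\lfloor n/(16C^\pi)\rfloor\ge n/(32C^\pi)\ge m_0$. Then $J(\pi^M)\ge J(\pi)$ and $\Gamma(M)\le384SC^\pi$. By (8) and the choice of $m$,
$$J(\nu)-\beta(\Gamma)\ge\mathrm{val}(M)-2\beta(\Gamma(M))\ge J(\pi)-3\beta(384SC^\pi).$$

The total failure probability is at most $\big(2Z+2n(Z+2)\big)e^{-L}\le8nZe^{-L}$. ∎

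## B Proof of Proposition 2

Let $V^\mu_h(s)$ be the expected remaining reward of $\mu$ from $(h,s)$. Consider a batch episode that is eligible at step $h$ and visits $z=(h,s,a)$. Condition on its history up to $(s_h,a_h)$ and its earlier marks. Because both the MDP and $\mu$ are Markov, its record has a law $\Lambda_z$ that depends only on $z$. Under $\Lambda_z$, the pair $(r,s')$ has the true outcome law of $z$, and
$$\mathbb E[g\mid r,s']=V^\mu_{h+1}(s'),\qquad \mathbb E[g^2\mid r,s']\le2H^3. \tag{9}$$
The total reward of a starter has the same two properties given $s_1$, with $V_1^\mu(s_1)$ as its mean.

Define a $\sigma$-algebra $\mathcal G_i$ for each stage $i$. For batch $l$, put $h=i+H-l$. If $h<1$, reveal nothing from the batch, and if $h>H$, reveal all of it. Otherwise reveal each episode up to $(s_h,a_h)$ and its marks before $h$, and reveal in full each episode with a mark before $h$. These $\sigma$-algebras increase with $i$ and have three properties.

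1. Records queued in earlier stages are $\mathcal G_i$-measurable. Such a record belongs to a step $h'<h$, and it looks beyond $s_{h'+1}$ only if step $h'$ is marked.
2. The lengths of the stage-$i$ queues are $\mathcal G_i$-measurable.
3. Given $\mathcal G_i$, the stage-$i$ records are independent with laws $\Lambda_z$, because they come from distinct episodes. They are also independent of the starters and of the coins used to run plans.

At any moment of stage $i$, let the past consist of $\mathcal G_i$ and the records, starters and coins used so far in this contest. The past determines which queue is read next. By induction on the number of reads, the unread records remain independent with laws $\Lambda_z$ given the past.

The past also determines whether the next slot is active. An active slot contains at most two replays of plans, and each reads any given queue at most once. So no replay meets an empty queue, and each has exactly the law of its plan in the true MDP until the handover.

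Given the current state, the decision to hand over is independent of $g$. Hence (9) gives $\mathbb E[Y\mid\text{past}]=J(\nu')$. The second-moment bound follows from (9) and $Y^2\le2H^2+2g^2\mathbf 1\{\text{handover}\}$. Finally, a handover at step $h\ge2$ gives $Y\le h-1+2H(H-h+1)\le2H^2$, and in all other cases $Y\le H$. ∎

## C Suboptimality Analysis

**Lemma 2.** *Consider a contest in epoch $k$. Let $\theta\ge1$ and $1\le\Gamma\le n/(32H^3)$. Suppose that each of its plans $\nu'$ satisfies $o^{\nu'}(z)\le\Gamma d^\mu(z)$ and $d^\mu(z)\ge64HL/n$ on its support. Suppose also that both scores have conditional second moment at most $22\theta H^2$. Then, with probability at least $1-3HZe^{-L}$,*
$$(1-w_T)\Delta\le\theta\beta(\Gamma).$$

*Proof.* *Number of active slots.* Fix a stage and a cell $z$ in one of the supports, and put $\lambda=2^kd^\mu(z)\ge64L$. An episode is eligible with probability at least $1/2$, independently of its trajectory. By (5), the queue holds at least $\lambda/4-L$ records.

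Let $b=\lfloor2^k/(32\Gamma)\rfloor$. In the first $b$ slots, the conditional probabilities of reading this queue sum to at most $\lambda/16$. By (5), at most $\lambda/8+L$ records are read, which leaves at least $\lambda/8-2L\ge2$. Outside an event of probability $2HZe^{-L}$, the first $b+1$ slots of every stage are therefore active. This gives $T\ge n/(32\Gamma)\ge H^3$.

*Growth of the share.* Let $O_t=(1-w_t)/w_t$ and $\xi=\eta_tD_t\in[-1/2,1/2]$. From (4),
$$\frac{O_t}{O_{t-1}}=1-\frac{\xi}{1+(1-w_{t-1})\xi}\le1-\xi+2\xi^2 .$$
The conditional second moment of $D_t$ is at most $88\theta H^2$. Hence
$$O_t\exp\Big(\Delta\sum_{t'\le t}\eta_{t'}-176\,\theta H^2\sum_{t'\le t}\eta_{t'}^2\Big),$$
held constant on inactive slots, is a nonnegative supermartingale. We have
$$176\,\theta H^2\sum_{t\le n}\eta_t^2\le3\theta H\log(1+n)\le\theta HL,\qquad O_0\le\frac1u\le\frac{4n^2(n+1)^H}{\delta}\le e^{HL}.$$

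The claim is trivial if $\Delta\le0$. Otherwise, Markov's inequality gives, with probability at least $1-e^{-L}$,
$$1-w_T\le O_T\le\exp(3\theta HL-\Delta T\eta_T).$$
If $\Delta T\eta_T\ge4\theta HL$, then $(1-w_T)\Delta\le He^{-L}\le\beta(\Gamma)$. If not, then $T\ge H^3$ gives
$$\Delta\le\frac{4\theta HL}{T\eta_T}\le32\sqrt2\,\theta L\sqrt{H^3/T}\le\theta\beta(\Gamma).\qquad∎$$

### C.1 Proof of Theorem 2(a)

Let $\nu_j$ and $\Gamma_j$ be the challenger and coverage level of epoch $j$. Consider a contest in epoch $k$ against $\nu_j$ or $\bar\nu_j$, where $j\le k$. On $\mathcal E_j\cap\mathcal E_k$, Lemma 2 applies with $\theta=1$ and $\Gamma=\max\{\Gamma_j,\Gamma_k\}$. This follows from (2), Propositions 1(a) and 2, and the fact that $L_j/n_j$ decreases in $j$. Against $\mu$, it applies on $\mathcal E_k$ with $\Gamma=\Gamma_k$.

The failure probabilities in epoch $k$ sum to at most $11n_kHZe^{-L_k}\le\delta/n_k$. So with probability at least $1-\delta$, all events $\mathcal E_k$ and all these conclusions of Lemma 2 hold. We work on this event.

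Fix $N$ and $\pi$, write $C=C^\pi$, and let $K$ be the last completed epoch. Then $N/24\le n_K\le N$, and $n_K\ge32Cm_{0,K}$ if $c$ is large enough. Put $B=\beta_K(384SC)$.

Every challenger $\nu_j$ satisfies
$$J(\nu_j)\ge J(\pi)\qquad\text{or}\qquad\Gamma_j\le9\cdot384SC. \tag{10}$$
Indeed, this follows from Proposition 1(b) if $n_j\ge32Cm_{0,j}$, and from (2) otherwise.

After epoch $K$, each unit of mass in the contest against $\omega$ has value $J(\nu_K)-(1-w_T)\Delta$. By Proposition 1(b) and Lemma 2, its shortfall from $J(\pi)$ is at most $3B$ if $\omega=\mu$. If $\omega\in\{\nu_j,\bar\nu_j\}$, the shortfall is at most
$$3B-\beta_K(\Gamma_K)+\beta_K(\max\{\Gamma_j,\Gamma_K\})\le3B+\beta_K(\Gamma_j). \tag{11}$$
We now account for the rest of the mixture.

- **Plans.** If $J(\nu_j)\ge J(\pi)$, both contestants have value at least $J(\pi)-3B$. Otherwise (10) and (11) bound the shortfall by $6B$.
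- **Mirrors.** A mirror gains at most one stake per epoch, so the mass in the contest against $\bar\nu_j$ is at most $\sum_{k\ge j}\epsilon_k\le2^{1-j}$. Also $\Gamma_j\le2^j$ by (2). The last term of (11) thus contributes at most $\sum_j2^{1-j/2}\beta_K(1)\le5\beta_K(1)$ in total.
- **Reserve.** It contributes at most $H2^{-K}\le\beta_K(1)$.

Altogether, $J(\pi)-J(\pi_N)\le6B+6\beta_K(1)$. Since $L_K\le3\ell_N$, this proves the claim. ∎

### C.2 Proof of Theorem 2(b)

Take $\pi=\pi^\star$ and keep the notation above. Failures within epoch $K$ have probability at most $1/n_K$ and cost at most $H/n_K$ in expectation. On $\mathcal E_K$, Proposition 1(b) and the optimality of $\pi^\star$ give $\Gamma_K\le3456SC$. The argument of Section C.1 then covers all contests except those against $\nu_j$ or $\bar\nu_j$ with $j<K$ and $\mathcal E_j$ false.

For such $j$, let $p_j$ be the least value of $d^\mu$ over the cells visited in planning sample $j$. Then $o^{\nu_j}(z)\le d^\mu(z)/p_j$ on the support of $\nu_j$. We claim that
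$$(1-w_T)\Delta\le H\beta_K(3456SC+1/p_j).$$
If $n_Kp_j\ge64H^3L_K$, this is Lemma 2 with $\theta=H$ and $\Gamma=\max\{\Gamma_K,1/p_j\}$, whose failure probability we have already counted. Otherwise the right side exceeds $H$.

We have $\mathbb P(\mathcal E_j^c)\le(Zn_j)^{-2}$ and
$$\mathbb E[1/p_j]\le\sum_{z:\,d^\mu(z)>0}\frac{\mathbb P(z\text{ is visited})}{d^\mu(z)}\le Zn_j .$$
By Cauchy–Schwarz and $Zn_j\ge H^22^j$, these contests add at most
$$\sum_jH\beta_K(1)\,\frac{\sqrt{3456SC+Zn_j}}{Zn_j}\le\beta_K(3457SC)\sum_j2^{-j/2}$$
to the expected shortfall. This has the required order. ∎

## D Proof of Proposition 3

(a) Fix a flat MDP and a cell $z$, and change the mean of the coin at $z$ to $1/2+t$. Occupancies of fixed policies are unchanged, and now $J(\pi)=H/2+t\,d^\pi(z)$. Safety gives
$$t\,\big(\mathbb E_t\,d^{\pi_N}(z)-d^\mu(z)\big)\ge0.$$
The law of the learner's data changes by at most $N|t|$ in total variation. Letting $t\to0$ from both sides proves the claim.

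(b) Take a flat MDP with a uniform initial state. Take two deterministic behavior policies that agree in state 1 and differ in state 2. By (a), under either one, $\pi_N$ must almost surely agree with it in state 2. With probability $2^{-N}$ state 2 is never observed, and on this event the output has the same law in both cases. This is a contradiction.

(c) Start in state 1. Action 1 stays there, and every other action leads to the absorbing state 2. The cell $z=(H,1,1)$ has $d^\mu(z)=A^{-H}$. With flat rewards, (a) shows that the first $N+1$ episodes visit $z$ with probability at most $(N+1)A^{-H}$.

Now set the reward at $z$ to 1. The two MDPs are indistinguishable until $z$ is first visited, so $\mathbb E\,d^{\pi_N}(z)\le(N+1)A^{-H}$ in the new MDP as well. There, every policy has $J(\pi^\star)-J(\pi)=(1-d^\pi(z))/2$, which gives the claim. ∎
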